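# When Is the Optimal Policy Easier to Represent than the Optimal Value? A Dichotomy for Constraint MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Zhong (2023) constructed Markov decision processes (MDPs) whose model and optimal policy have constant-depth circuits while the optimal value is $\mathsf{P}$-complete. They asked for a way to classify MDPs by such rankings. We determine how far their separation extends among *constraint MDPs*, where the agent solves a constraint satisfaction instance by assigning one variable at a time, in an order of its choice.

Over the Boolean domain the separation is all or nothing. For Horn, dual Horn and width-two affine constraints, some optimal policy is in $\mathsf{AC}^0$. For every other finite constraint language, every optimal policy is as hard as the optimal value under constant-depth reductions, and so is every $1/160$-optimal randomized policy. The common complexity is $\mathsf{NL}$, $\oplus\mathsf{L}$ or $\mathsf{NP}$.

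For languages with equality over any finite domain, we give a decidable condition that holds exactly when some optimal policy is in $\mathsf{AC}^0$. When it fails, every near-optimal policy is $\mathsf{L}$-hard. Neither dichotomy uses an unproved assumption.

## 1 Introduction

A reinforcement learning (RL) algorithm may approximate the model, an optimal policy, or the optimal value function. These targets can need very different computational resources. Feng and Zhong (2023) gave two kinds of examples. In their 3-SAT MDP, the model is in $\mathsf{AC}^0$ while the optimal policy and value are $\mathsf{NP}$-complete. In their circuit value (CVP) MDP, the model and an optimal policy are in $\mathsf{AC}^0$ while the value is $\mathsf{P}$-complete.

The second example rests on a simple fact: an agent may be able to find one correct move without knowing whether it will succeed. The example does not tell us which tasks have this property, and Feng and Zhong leave the classification of MDPs open (their Appendix B.2). We therefore ask:

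> *In which tasks is an optimal policy easier to represent than the optimal value?*

The difficulty lies in proving lower bounds for policies. The 3-SAT MDP has a "give up" action that forces the policy to announce the value. Without such an action, and with a free choice of what to do next, a policy can always deal with the easiest part of its task. Running it to the end recovers the value, but takes depth proportional to the horizon. This argument cannot show that a policy needs depth, since it applies equally well to the CVP MDP.

### 1.1 Our Contributions

We answer the question for a family modelled on the two examples. The agent writes values into variables, as in the 3-SAT MDP, and chooses which variable to handle, as in the CVP MDP. Each finite set $\Gamma$ of permitted constraints gives one family of MDPs. Table 1 summarizes the results.

| Constraint language | Model | Optimal policy | Optimal value |
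|---|---|---|---|
| Boolean: Horn or dual Horn | $\mathsf{AC}^0$ | $\mathsf{AC}^0$ | up to $\mathsf{P}$-complete |
| Boolean: width-two affine | $\mathsf{AC}^0$ | $\mathsf{AC}^0$ | up to $\mathsf{L}$-complete |
| Boolean: other bijunctive | $\mathsf{AC}^0$ | $\mathsf{NL}$-complete | $\mathsf{NL}$-complete |
| Boolean: other affine | $\mathsf{AC}^0$ | $\oplus\mathsf{L}$-complete | $\oplus\mathsf{L}$-complete |
| Boolean: all others | $\mathsf{AC}^0$ | $\mathsf{NP}$-complete | $\mathsf{NP}$-complete |
| Any domain, with equality: greedy | $\mathsf{AC}^0$ | $\mathsf{AC}^0$ | $\mathsf{L}$-hard, in $\mathsf{P}$ |
| Any domain, with equality: not greedy | $\mathsf{AC}^0$ | $\mathsf{L}$-hard | $\mathsf{L}$-hard |

*Table 1. The policy column is our contribution. Its upper bounds hold for some optimal policy, and its lower bounds hold for every near-optimal policy.*

- **Boolean constraints (Theorem 3.2).** Either an optimal policy is in $\mathsf{AC}^0$, or the value can be computed in constant depth from any near-optimal policy. The policy–value separation therefore extends no further than the first two rows of the table.
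- **All finite domains (Theorem 4.2).** For languages with equality, an $\mathsf{AC}^0$ optimal policy exists exactly when a finite test on endomorphisms succeeds. We call these languages *greedy*.
- **Three levels in one MDP (Proposition 4.3).** A language on three values has its model in $\mathsf{AC}^0$, an $\mathsf{NL}$-complete policy and a $\mathsf{P}$-complete value. By Theorem 3.2, two values do not allow three distinct levels.
- **Neural networks (Corollary 5.1).** Both dichotomies transfer to constant-layer multi-layer perceptrons (MLPs).

### 1.2 Related Works

**Representation complexity in RL.** Dong et al. (2020) and Zhu et al. (2023) separate models from values by counting linear pieces and by circuit lower bounds, respectively. Liberatore (2004) proves conditional size lower bounds for policies, using actions that announce satisfiability. Ghugare et al. (2026) prove a time hierarchy for policies. Shan et al. (2026) use the hardness results of Feng and Zhong to motivate generative critics. These works rely on specially constructed hard MDPs, whereas we classify every member of a family.

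**Constraint satisfaction.** The Boolean value column of Table 1 is due to Schaefer (1978) and Allender et al. (2009). Larose and Tesson (2009) show that every finite-domain constraint *decision* problem is first-order definable or $\mathsf{L}$-hard. Theorem 4.2 is an analogue for policies, with a different boundary. The closest work we know on partial answers is by Gál et al. (1999). They recover a satisfying assignment in polynomial time from polynomially many adversarially chosen bits of a solution to a larger formula. Our reductions receive one such bit per query and have constant depth.

**Techniques.** Ruling out one answer vector for several instances is known to give small circuits (Ko, 1983; Amir et al., 2003), and Sivakumar (1999) connects this to unique satisfiability. Lemma A.3 is a constant-depth version that allows errors and hints, proved by a prediction argument in the style of Yao (1982). Lemma A.1 is a case of the weak-base construction (Schnoor and Schnoor, 2008; Jonsson et al., 2017). We also use wire masking (Ishai et al., 2003), commutators (Barrington, 1989) and randomized group products (Kilian, 1988). The new ingredient is the construction of states in which every safe action is informative.

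### 1.3 Notations

We write $[n]=\{1,\dots,n\}$. A *literal* is a Boolean variable or its negation. The ternary majority and parity operations are $\mathrm{MAJ}$ and $\mathrm{XOR}$. The group of even permutations of $\Omega$ is $\mathrm{Alt}(\Omega)$.

## 2 Preliminaries

### 2.1 Markov Decision Process

We consider deterministic finite-horizon MDPs. The first-step value of a policy $\pi$ is $V_1^\pi$, and the optimal value functions are $V_1^*$ and $Q_1^*$. A randomized policy computes its action from the state and polynomially many fresh random bits. It is *$\varepsilon$-optimal* if $V_1^\pi(s)\ge V_1^*(s)-\varepsilon$ for every state $s$. Our lower bounds use only its first-step rule.

### 2.2 Computational Complexity

The class $\mathsf{AC}^0$ consists of polynomial-size, constant-depth circuits with unbounded fan-in AND and OR gates and with NOT gates. The class $\mathsf{TC}^0$ also allows majority gates. All circuit families are **nonuniform**, as are families of networks with freely chosen weights. The classes $\mathsf{L}$, $\mathsf{NL}$ and $\oplus\mathsf{L}$ are deterministic, nondeterministic and parity logarithmic space.

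A function *reduces to* $\pi$ if it has $\mathsf{AC}^0$ circuits with one layer of oracle gates for $\pi$. The circuit supplies the state and the random bits. We call $\pi$ *$\mathsf{C}$-hard* if every language in $\mathsf{C}$ reduces to it. Parity is in $\mathsf{L}$ but not in $\mathsf{AC}^0$ (Furst et al., 1984), so no $\mathsf{L}$-hard policy is in $\mathsf{AC}^0$.

### 2.3 Constraint Languages

A *constraint language* $\Gamma$ is a finite set of relations over a finite domain $D$ with $|D|\ge2$. An operation *preserves* $\Gamma$ if every relation in $\Gamma$ is closed under its coordinatewise application.

A Boolean language is *Horn*, *dual Horn*, *bijunctive* or *affine* if it is preserved by AND, OR, $\mathrm{MAJ}$ or $\mathrm{XOR}$, respectively. It is *width-two affine* if it is both bijunctive and affine.

## 3 The Extent of the Separation between Policy-based RL and Value-based RL

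### 3.1 Constraint MDP

**Definition 3.1 ($\Gamma$-MDP).** A state of the $n$-dimensional $\Gamma$-MDP is a pair $(\psi,\mathbf v)$ or an absorbing failure state. Here $\psi$ lists at most $n$ constraints on $n$ variables, and $\mathbf v\in(D\cup\{\texttt{Unknown}\})^n$. Each constraint applies a relation of $\Gamma$ to a tuple of variables, possibly with repetitions.

An action $(y,c)$ assigns $c\in D$ to the variable $y$ if $y$ is unknown, and otherwise leads to the failure state. The reward is $1$ if the action assigns the last unknown variable and the result satisfies $\psi$. All other rewards are $0$. The horizon is $n$, and any state may be initial.

The model is in $\mathsf{AC}^0$, since it only needs array lookups and tests of constant arity.

Call $(y,c)$ *safe* if $y$ is unknown and some solution of $\psi$ extends $\mathbf v$ and has $y=c$. Call a state *live* if it has a safe action. Then

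$$Q_1^*(s,a)=\mathbb 1[a\text{ is safe at }s].$$

A rule that picks a safe action at every live state is optimal. Conversely, the first action of an $\varepsilon$-optimal policy at a live state is safe with probability at least $1-\varepsilon$. Taking the first action with $Q_1^*=1$ shows that some optimal policy reduces to the value.

### 3.2 Boolean Constraint MDPs

**Theorem 3.2 (Boolean dichotomy).** *Let $\Gamma$ be a Boolean constraint language.*

1. *If $\Gamma$ is Horn, dual Horn or width-two affine, then some optimal policy is in $\mathsf{AC}^0$.*
2. *Otherwise, let $\mathsf{C}=\mathsf{NL}$ if $\Gamma$ is bijunctive, $\mathsf{C}=\oplus\mathsf{L}$ if $\Gamma$ is affine, and $\mathsf{C}=\mathsf{NP}$ in the remaining case. Then $Q_1^*\in\mathsf{C}$, and every $1/160$-optimal policy is $\mathsf{C}$-hard. In particular, $Q_1^*$ reduces to every such policy.*

*Proof.* The proof is in Appendix A. ∎

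The lower bound combines up to four instances of a hard problem into one state. We arrange that every safe action rules out one possible vector of answers to these instances. The policy thus reveals something whichever variable it picks, and nonuniform advice turns this information into the answer to a single instance.

**Remark 3.3 (Harder values can have easier policies).** The Horn relation $x\wedge y\to z$ has a $\mathsf{P}$-complete value, because with assigned variables it expresses monotone circuit evaluation. Its policy is in $\mathsf{AC}^0$, which recovers the gap of the CVP MDP. For 2-SAT the value is only $\mathsf{NL}$-complete, yet no near-optimal policy is in $\mathsf{AC}^0$.

**Remark 3.4 (The 3-SAT MDP).** For 3-SAT, the theorem shows that policy hardness needs neither the "give up" action, nor a prescribed order of variables, nor exact optimality.

## 4 Finite Domains: A Broader Class of MDPs

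A *residual* of $\Gamma$ is a nonempty relation of positive arity obtained from a member of $\Gamma$ by fixing some positions, possibly none, to constants and deleting those positions. An *endomorphism* of a set $\Delta$ of relations is a map $e:D\to D$ that preserves $\Delta$.

**Definition 4.1 (Greedy language).** Let $\Delta$ be a set of residuals. Let $R\in\Delta$, let $i$ be a position of $R$, and let $c\in D$. The triple $(R,i,c)$ *resolves* $\Delta$ if for every $t\in R$ some endomorphism $e$ of $\Delta$ has $e(t_i)=c$. The language $\Gamma$ is *greedy* if every nonempty set of its residuals is resolved by some triple.

All quantifiers range over finite sets, so the condition is decidable. For example, the equations $x-y=a$ over $\mathbb Z_q$ form a greedy language. A set of its residuals either contains a one-element unary relation or is preserved by all translations.

**Theorem 4.2 (Finite-domain dichotomy).** *Let $\Gamma$ be a constraint language over any finite domain.*

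1. *If $\Gamma$ is greedy, then some optimal policy is in $\mathsf{AC}^0$, and $Q_1^*\in\mathsf{P}$.*
2. *If $\Gamma$ contains equality and is not greedy, then there is $\varepsilon>0$, depending only on $\Gamma$, such that every $\varepsilon$-optimal policy is $\mathsf{L}$-hard.*
3. *If $\Gamma$ contains equality, then $Q_1^*$ is $\mathsf{L}$-hard.*

*Proof.* The proof is in Appendix B.1. ∎

Among languages with equality, $\mathsf{AC}^0$ therefore separates the optimal policy from the optimal value exactly for the greedy ones. Over larger domains, however, a hard policy can still lie in a lower class than the value.

**Proposition 4.3 (Three levels on three values).** *There is a language over $\{0,1,2\}$ for which $Q_1^*$ is $\mathsf{P}$-complete, some optimal policy reduces to a language in $\mathsf{NL}$, and every $1/160$-optimal policy is $\mathsf{NL}$-hard.*

*Proof.* The proof is in Appendix B.2. ∎

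## 5 Connections to Deep Reinforcement Learning

Call a family of log-precision ReLU MLPs *small* if it has constantly many layers and polynomial width. On binary inputs, small MLPs compute exactly the functions in nonuniform $\mathsf{TC}^0$. See the auxiliary lemmas of Feng and Zhong (2023), which build on Merrill and Sabharwal (2023).

**Corollary 5.1.**

1. *For a greedy language, small MLPs represent the model and an optimal policy.*
2. *In case 2 of Theorem 3.2, the following are equivalent: small MLPs represent some $1/160$-optimal policy; small MLPs represent $Q_1^*$; and $\mathsf{C}\subseteq\mathsf{TC}^0$.*
3. *Suppose $\mathsf{L}\not\subseteq\mathsf{TC}^0$ and $\Gamma$ contains equality. Then small MLPs do not represent $Q_1^*$, and they represent an optimal policy exactly when $\Gamma$ is greedy.*

*Proof.* The class $\mathsf{TC}^0$ contains $\mathsf{AC}^0$ and is closed under our reductions. Apply Theorems 3.2 and 4.2, and recall that some optimal policy reduces to $Q_1^*$. ∎

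Part 2 shows that the assumption $\mathsf{C}\not\subseteq\mathsf{TC}^0$ is necessary as well as sufficient for the Boolean MLP lower bounds.

## 6 Conclusions

Among Boolean constraint MDPs, the policy–value separation of Feng and Zhong occurs only when a greedy rule is optimal. In every other case, representing a near-optimal policy is as hard as representing the value. Over larger domains with equality, greediness still characterizes optimal policies in $\mathsf{AC}^0$.

Two questions remain for domains of size at least three. We do not classify languages without equality. For non-greedy languages with equality, we prove $\mathsf{L}$-hardness but do not determine the exact complexity of the policy.

## References

- Ajtai, M. and Ben-Or, M. (1984). A theorem on probabilistic constant depth computations. *STOC*.
- Allender, E., Bauland, M., Immerman, N., Schnoor, H. and Vollmer, H. (2009). The complexity of satisfiability problems: Refining Schaefer's theorem. *JCSS* 75.
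- Amir, A., Beigel, R. and Gasarch, W. (2003). Some connections between bounded query classes and non-uniform complexity. *Information and Computation* 186.
- Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. *JCSS* 38.
- Buntrock, G., Damm, C., Hertrampf, U. and Meinel, C. (1992). Structure and importance of logspace-MOD class. *Mathematical Systems Theory* 25.
- Dong, K., Luo, Y., Yu, T., Finn, C. and Ma, T. (2020). On the expressivity of neural networks for deep reinforcement learning. *ICML*.
- Feng, G. and Zhong, H. (2023). Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248.
- Furst, M., Saxe, J. and Sipser, M. (1984). Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17.
- Gál, A., Halevi, S., Lipton, R. and Petrank, E. (1999). Computing from partial solutions. *CCC*.
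- Ghugare, R., Bortkiewicz, M., Ziarko, A. and Eysenbach, B. (2026). On the role of computation in reinforcement learning. arXiv:2602.05999.
- Immerman, N. (1988). Nondeterministic space is closed under complementation. *SIAM Journal on Computing* 17.
- Immerman, N. and Landau, S. (1995). The complexity of iterated multiplication. *Information and Computation* 116.
- Ishai, Y., Sahai, A. and Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *CRYPTO*.
- Jonsson, P., Lagerkvist, V., Nordh, G. and Zanuttini, B. (2017). Strong partial clones and the time complexity of SAT problems. *JCSS* 84.
- Kilian, J. (1988). Founding cryptography on oblivious transfer. *STOC*.
- Ko, K. (1983). On self-reducibility and weak P-selectivity. *JCSS* 26.
- Larose, B. and Tesson, P. (2009). Universal algebra and hardness results for constraint satisfaction problems. *Theoretical Computer Science* 410.
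- Liberatore, P. (2004). On polynomial sized MDP succinct policies. *JAIR* 21.
- Merrill, W. and Sabharwal, A. (2023). The parallelism tradeoff: Limitations of log-precision transformers. *TACL* 11.
- Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.
- Schnoor, H. and Schnoor, I. (2008). Partial polymorphisms and constraint satisfaction problems. In *Complexity of Constraints*, Springer.
- Shan, Z., Zhong, H., Wang, L. and Zhao, L. (2026). Bringing value models back: Generative critics for value modeling in LLM reinforcement learning. arXiv:2604.10701.
- Sivakumar, D. (1999). On membership comparable sets. *JCSS* 59.
- Szelepcsényi, R. (1988). The method of forced enumeration for nondeterministic automata. *Acta Informatica* 26.
- Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47.
- Yao, A. (1982). Theory and applications of trapdoor functions. *FOCS*.
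- Zhu, H., Huang, B. and Russell, S. (2023). On representation complexity of model-based and model-free reinforcement learning. arXiv:2310.01706.

## A Proofs for Section 3

In every state we construct, constants are supplied by variables that are already assigned. Variables used only for padding are also assigned.

### A.1 The Easy Cases

By part 1 of Theorem 4.2, it suffices to show that the languages in part 1 of Theorem 3.2 are greedy. Let $\Delta$ be a nonempty set of residuals. Each of AND, OR, $\mathrm{MAJ}$ and $\mathrm{XOR}$ that preserves $\Gamma$ also preserves $\Delta$.

If some position $i$ of some $R\in\Delta$ has a constant value $c$, the identity map shows that $(R,i,c)$ resolves $\Delta$. Suppose no position is constant.

- In the Horn case, the AND of all tuples of any $R\in\Delta$ is the zero tuple. The constant map $0$ is therefore an endomorphism, and any $(R,i,0)$ resolves $\Delta$. The dual Horn case is symmetric.
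- In the width-two affine case, each $R\in\Delta$ is the conjunction of its unary and binary projections (Lemma C.1). Each binary projection is affine with no constant position, so it is equality, disequality or $\{0,1\}^2$. Negation is therefore an endomorphism, and any $(R,i,0)$ resolves $\Delta$.

This proves part 1. In part 2, the membership $Q_1^*\in\mathsf{C}$ follows from Lemma C.1 for $\mathsf{NL}$ and $\oplus\mathsf{L}$, and is immediate for $\mathsf{NP}$. It remains to prove hardness.

### A.2 Reduction to Three Relations

We cannot use arbitrary gadgets, because a policy could choose an uninformative auxiliary variable. The next lemma adds only negations of existing variables.

**Lemma A.1.** *Let $\Gamma$ be as in case 2 of Theorem 3.2. Let $T\subseteq\{0,1\}^3$ be the relation*

- *"at most one is true" if $\Gamma$ is bijunctive;*
- *"an odd number are true" if $\Gamma$ is affine;*
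- *"exactly one is true" otherwise.*

*A conjunction of $T$-constraints on literals and constants can be converted in $\mathsf{AC}^0$ to an equivalent $\Gamma$-state whose unknown variables are the original variables and their negations.*

*Proof.* Since $\Gamma$ is not Horn, some $R\in\Gamma$ has tuples $t,t'$ with $t\wedge t'\notin R$. Substitute the common constant where they agree, $x$ where $(t_i,t_i')=(1,0)$, and $y$ where $(t_i,t_i')=(0,1)$. The resulting constraint accepts $10$ and $01$ and rejects $00$. Since $\Gamma$ is not dual Horn, another such constraint accepts $10$ and $01$ and rejects $11$. Their conjunction is $x\ne y$, so we can give each variable a negated twin.

Let $e_1,e_2,e_3$ be the unit vectors. For $x\in\{0,1\}^3$, define a ternary operation by

$$F_x(000)=0,\quad F_x(111)=1,\quad F_x(e_j)=x_j,\quad F_x(\mathbf 1-e_j)=1-x_j.$$

For $R\in\Gamma$ and $t^1,t^2,t^3\in R$, the condition $F_x(t^1,t^2,t^3)\in R$ is an $R$-constraint on constants and literals of $x$. The conjunction of all these constraints defines the set of $x$ for which $F_x$ preserves $\Gamma$. We show that this set is $T$.

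The unit vectors give the projections, $000$ gives $\mathrm{MAJ}$, and $111$ gives $\mathrm{XOR}$. A vector of weight two gives $p(u,v,w)=\mathrm{MAJ}(u,v,\neg w)$, up to the order of the arguments. Checking the cases $u=v$ and $u\neq v$ yields

$$\mathrm{MAJ}(u,v,w)=p(u,v,p(u,v,w)),\qquad \mathrm{XOR}(u,v,w)=p\big(p(u,v,w),\,w,\,\mathrm{MAJ}(u,v,w)\big).$$

As $\Gamma$ is not width-two affine, $p$ does not preserve it. So the set is $T$. ∎

From now on we work with $T$-formulas. A safe action gives a literal that is true in some solution.

### A.3 From Excluding One Answer to Computing the Answer

Let $X\subseteq\{0,1\}^n$ and $f:X\to\{0,1\}$. Give each $x\in X$ a *hint* $\tau(x)$ of polynomial length, which need not be efficiently computable. For $\mathbf x=(x_1,\dots,x_k)\in X^k$, write $f(\mathbf x)=(f(x_1),\dots,f(x_k))$.

**Definition A.2 (Revealing scheme).** A *revealing scheme* for $f$ consists of a number $k\le4$ and $\mathsf{AC}^0$ circuits that compute:

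1. a state $s(\mathbf x)$ from $\mathbf x$;
2. an index $j\in\{0,\dots,k\}$ from $\mathbf x$ and an action $a$;
3. a pattern $E\in\{0,1\}^k$ from $\mathbf x$, $a$ and, if $j\ge1$, the hint $\tau(x_j)$.

For all $\mathbf x\in X^k$ we require that $s(\mathbf x)$ is live, that $E_j=f(x_j)$ whenever $j\ge1$, and that $E\ne f(\mathbf x)$ whenever $a$ is safe.

For actions on assigned variables we always take $j=0$ and an arbitrary $E$.

**Lemma A.3.** *If $f$ has a revealing scheme, then $f$ reduces, on inputs in $X$, to every $1/160$-optimal policy $\pi$.*

*Proof.* Fix any distribution $\mu$ on $X$. Draw $\mathbf x\sim\mu^k$, apply $\pi$ to $s(\mathbf x)$, and compute the index and the pattern. The *mismatch set* is $\{i:E_i\ne f(x_i)\}$. It never contains the index. Let $p(j,S)$ be the probability that the index is $j$ and the mismatch set is $S$.

There are at most $80$ pairs $(j,S)$, so some pair has $p(j,S)\ge1/80$. An empty mismatch set requires an unsafe action, so $p(j,\emptyset)\le1/160$. Delete the elements of $S$ one at a time. As $|S|\le4$, there are $S'\subseteq S$ and $i\in S'$ with

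$$p(j,S')-p(j,S'\setminus\{i\})\ge1/640.$$

Note that $i\ne j$.

To predict $f(x)$, put $x$ in position $i$ and draw the other entries from $\mu$, together with their hints and $f$-values. Apply $\pi$ to the resulting state. If the index is $j$ and the mismatches outside position $i$ are exactly $S'\setminus\{i\}$, output $1-E_i$. Otherwise output a random bit. This test uses neither $f(x)$ nor $\tau(x)$. For $x\sim\mu$, the success probability is

$$\tfrac12+\tfrac12\big(p(j,S')-p(j,S'\setminus\{i\})\big)\ge\tfrac12+\tfrac1{1280}.$$

Fix the random choices so as to retain this advantage, and hard-wire them with the hints and $f$-values. We obtain an $\mathsf{AC}^0$ circuit with one $\pi$-gate, whose size and depth bounds do not depend on $\mu$.

By the minimax theorem, some distribution over these circuits has the same advantage on every $x\in X$. Lemma C.2 completes the proof. ∎

### A.4 The Bijunctive Case

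Here $T(u,\neg v,0)$ expresses the implication $u\to v$. Let $f$ be the characteristic function of a language in $\mathsf{NL}$. Take $k=2$ and no hints, so the index is always $0$.

Partition the patterns into $C_1=\{00\}$, $C_2=\{01\}$ and $C_3=\{10,11\}$. Let $p$ be the number with $f(\mathbf x)\in C_p$. By Lemma C.1, for each $q\in[3]$ we can construct in $\mathsf{AC}^0$ a digraph $G_q$ with distinct vertices $s_q,t_q$ such that $s_q$ reaches $t_q$ exactly when $q\ne p$.

**Construction.** Introduce variables $o_1,o_2,o_3$ with the constraint $T(o_1,o_2,o_3)$. For each $q$, write $[3]\setminus\{q\}=\{a,b\}$ with $a<b$. Identify $s_q$ with the literal $\neg o_b$ and $t_q$ with $o_a$. Make every other vertex $y$ of $G_q$ a new variable, with

$$o_a\to y,\qquad y\to\neg o_b.$$

Add one implication for each edge of $G_q$.

**Solutions.** Set $o_p=1$ and the other two $o$-variables to $0$. In $G_q$ with $q\ne p$, set all vertices to $1$ if $p=a$, and all to $0$ if $p=b$. In $G_p$, set to $1$ exactly the vertices reachable from $s_p$. This satisfies every constraint, so the state is live.

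Conversely, for each $q\ne p$ the path in $G_q$ forces $o_a\vee o_b$. If $o_p=0$, these two clauses force both other $o$-variables to be $1$, which violates $T$. So in every solution $o_p$ is the only true $o$-variable.

**Exclusion.** Every safe action excludes a class:

- $o_q=0$ shows $p\ne q$, and $o_q=1$ excludes both other classes;
- for an internal vertex $y$ of $G_q$, the action $y=0$ shows $p\ne a$, and $y=1$ shows $p\ne b$.

Let $E$ be a pattern in an excluded class. This is a revealing scheme, so Lemma A.3 gives $\mathsf{NL}$-hardness.

### A.5 The Affine Case

Here $T$ expresses every equation over $\mathbb F_2$ with at most three variables.

Let $X$ consist of the topologically ordered circuits of a given size built from constants and two-input parity gates, and let $f$ be the output. This problem is $\oplus\mathsf{L}$-hard. Indeed, for a logarithmic-space machine with binary branching, use one gate for each configuration and time to hold the parity of its accepting continuations. The hint $\tau(x)$ lists all gate values. Take $k=3$.

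**Construction.** Introduce $o_1,o_2,o_3$ and, for $i<i'$, a variable $o_{ii'}$ with $o_{ii'}=o_i\oplus o_{i'}$.

For each $j\in[3]$, let $i<i'$ be the other two indices, and write $(w_1,w_2,w_3)=(o_i,o_{i'},o_{ii'})$. Then $w_1\oplus w_2\oplus w_3=0$. Give each gate $g$ of $x_j$ three variables, with

$$y_{g,1}\oplus y_{g,2}=w_3,\qquad y_{g,1}\oplus y_{g,3}=w_2.$$

These equations say that $z_g:=y_{g,r}\oplus w_r$ does not depend on $r$. The quantity $z_g$ is not itself a variable. Add the equations

- $y_{g,1}\oplus w_1=c$, if $g$ is the constant $c$;
- $y_{g,3}=y_{g',1}\oplus y_{g'',2}$, if $g=g'\oplus g''$;
- $y_{g,1}\oplus w_1=o_j$, if $g$ is the output gate.

**Solutions.** The added equations say that $z_g$ is the value of gate $g$ and that $o_j=f(x_j)$. Hence there is exactly one solution.

**Exclusion.** A safe action on an $o$-variable gives the parity of a nonempty set of bits of $f(\mathbf x)$. Use index $0$ and a pattern with the opposite parity.

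For an action on a variable $y_{g,r}$ of circuit $x_j$, use index $j$. The hint gives $z_g$, so a safe action gives $w_r$. This is the parity of a nonempty set of bits of $f(\mathbf x)$ that omits bit $j$. Choose $E$ with the opposite parity on that set and with $E_j=f(x_j)$. Lemma A.3 gives $\oplus\mathsf{L}$-hardness.

### A.6 The Remaining Case

Here $T$ means "exactly one".

**Registers.** A *register* on distinct variables $y_1,\dots,y_r$ has a variable $\langle g\rangle$ for each nonconstant function $g:\{0,1\}^r\to\{0,1\}$. The variable for the $i$-th coordinate function is $y_i$ itself, and $\langle0\rangle,\langle1\rangle$ denote constants. Impose $T(\langle g\rangle,\langle g'\rangle,\langle g''\rangle)$ whenever $g+g'+g''=1$ identically.

These constraints give $\langle1-g\rangle=1-\langle g\rangle$, and then $\langle g+g'\rangle=\langle g\rangle+\langle g'\rangle$ for functions with disjoint supports. So exactly one indicator of a point is true. It follows that the solutions are exactly the assignments with $\langle g\rangle=g(y_1,\dots,y_r)$ for all $g$.

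**The function.** Let $X$ consist of the 3-CNF formulas of a given size that have exactly one solution and one marked variable. Let $f$ be the value of the marked variable in that solution. Take $k=4$ and no hints.

For $q\in\{0,1\}^4$, let $\varphi_q$ be the conjunction of the four formulas on disjoint variables, with clauses fixing their marked variables to $q$. It is satisfiable exactly when $q=f(\mathbf x)$.

We may assume that the variables of $\varphi_q$ fall into three classes and that each clause has one literal from each class. To achieve this, pad short clauses by repeating literals, make three copies of each variable, and use copy $r$ in position $r$. Six further clauses per variable force its copies to agree.

**Construction.** Create a register on $o=(o_1,\dots,o_4)$, and let $I_q$ be its variable for the indicator of $q$.

For each $q$, create a separate *block*. It contains the variables of $\varphi_q$ and a register on the three variables of each clause. Fix a surjection

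$$\sigma_q:\{0,1\}^4\setminus\{q\}\to\{0,1\}^3.$$

Add the following constraints to block $q$, each with its own new variable $u$.

1. For each clause, add $T(I_q,\alpha,u)$. Here $\alpha$ is the register variable indicating that the clause is false.
2. For each $q'\ne q$ and each variable $z$ of class $r$, add $T(I_{q'},\ell,u)$. Here $\ell$ is the literal "$z\ne\sigma_q(q')_r$".

**Solutions.** If $o=q$, block $q$ must satisfy $\varphi_q$ and has no other restriction. If $o=q'\ne q$, block $q$ has exactly one consistent assignment, in which all variables of class $r$ equal $\sigma_q(q')_r$. Call it the *default* for $q'$. Hence the state is live, and every solution has $o=f(\mathbf x)$.

**Exclusion.** Every variable in block $q$ takes both values among its fifteen defaults:

- A formula variable or register variable is a nonconstant function of $\sigma_q(q')$, and $\sigma_q$ is surjective.
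- The new variable in a constraint of type 1 equals $1-\alpha$ in every default.
- The new variable in a constraint of type 2 is $0$ in the default for $q'$. It is $1$ in the default for any $q''\notin\{q,q'\}$ with $\sigma_q(q'')_r=\sigma_q(q')_r$. Such a $q''$ exists by surjectivity.

Given an action $(y,c)$ in block $q$, let $E\neq q$ be a pattern whose default has $y=1-c$. Given an action $(\langle g\rangle,c)$ in the register on $o$, choose $E$ with $g(E)=1-c$. In both cases no solution has $o=E$ and agrees with the action. So $E\ne f(\mathbf x)$ if the action is safe.

All gadgets have constant size, and $E$ is found by a table lookup. By Lemma A.3, $f$ reduces to the policy.

**From $f$ to 3-SAT.** Apply Lemma C.3 to the solution set of a 3-CNF formula. By repetition and a union bound, there is a fixed polynomial-length list of affine systems such that every satisfiable formula of the given size has exactly one solution in at least one of them. Write each system in 3-CNF, with uniquely determined auxiliary variables.

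Given a formula, append each system in parallel, and run the circuit for $f$ once for each choice of marked variable. This produces polynomially many candidate assignments. Accept if one of them satisfies the formula. An unsatisfiable formula is never accepted, and a satisfiable one is accepted through an isolating system. This proves $\mathsf{NP}$-hardness and completes the proof of Theorem 3.2. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.2

**Part 1.** At a live state, substitute the assigned values into the constraints. Let $\Delta$ be the set of residuals arising from constraints that still contain an unknown variable.

If $\Delta$ is empty, any assignment to an unknown variable is safe. Otherwise take a triple $(R,i,c)$ resolving $\Delta$. Find the first constraint with residual $R$, and assign $c$ to the variable in position $i$ of that residual.

To see that this is safe, take a solution, and let $t\in R$ be its tuple on this residual. Choose an endomorphism $e$ of $\Delta$ with $e(t_i)=c$. Applying $e$ to the values of all unknown variables gives a solution that agrees with the action.

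There are constantly many sets $\Delta$, so the rule is in $\mathsf{AC}^0$. It also runs in polynomial time, and following it to the end of the episode computes $Q_1^*$.

**Part 3.** Encode the permutations in Lemma C.4 as equality constraints between consecutive layers of variables. Assign different constants to position $1$ of the first and last layers. The instance is satisfiable exactly when the product moves $1$. Evaluating $Q_1^*$ at an action on an extra unconstrained variable decides this.

**Part 2.** Let $\Delta$ be a nonempty set of residuals that no triple resolves. Let $B\subseteq D$ be the set of values occurring in its relations. Call $(a,c)\in B\times D$ *bad* if no endomorphism of $\Delta$ maps $a$ to $c$. Then

$$\text{for all }R\in\Delta,\text{ positions }i\text{ and }c\in D,\text{ some }t\in R\text{ makes }(t_i,c)\text{ bad.}\tag{1}$$

No pair $(c,c)$ is bad, so by (1) no position of a relation in $\Delta$ is constant. Put

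$$\delta=\frac1{|B|\max_{R\in\Delta}|R|},\qquad\varepsilon=\frac{\delta}{12}.$$

Fix an $\varepsilon$-optimal policy $\pi$, a language $K\in\mathsf{L}$ and an input length. Let $\Omega=B\times[M]$, where $M$ is even, polynomially bounded, and large enough for Lemma C.5. Let $N$ be the length given by that lemma, and fix $b_0\in B$.

**Step 1: A family of states.** A *layer* is a set of unknown variables indexed by $\Omega$. Create one *hub* layer. For each $R\in\Delta$, each $p\in[|R|]$ and each position $i$ of $R$, create a *bridge* $\beta=(R,p,i)$. It consists of layers $0,\dots,2N$, where layer $0$ is the hub.

For $\ell\in[2N]$, link $\ell$ of the bridge is a permutation $g_{\beta,\ell}\in\mathrm{Alt}(\Omega)$. It imposes equality between position $u$ of layer $\ell-1$ and position $g_{\beta,\ell}(u)$ of layer $\ell$, for every $u\in\Omega$.

For each $R$, $p$ and $m\in[M]$, add an $R$-constraint whose $i$-th variable is position $(b_0,m)$ of the last layer of bridge $(R,p,i)$. The state depends only on the links.

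**Step 2: The planted distribution.** Make the following choices.

- For each $R\in\Delta$, list its tuples in a uniformly random order $t^{R,1},t^{R,2},\dots$.
- For each $\beta=(R,p,i)$, choose a uniform permutation $\kappa_\beta$ of $B$ subject to $\kappa_\beta(b_0)=t^{R,p}_i$.
- Label the last layer of $\beta$ by $\lambda_{\beta,2N}(b,m)=(\kappa_\beta(b),m)$. This permutation is even because $M$ is even.
- Label all other layers by independent uniform elements $\lambda_{\beta,\ell}\in\mathrm{Alt}(\Omega)$. The hub has a single label $\lambda_0$.

Set $g_{\beta,\ell}=\lambda_{\beta,\ell}^{-1}\lambda_{\beta,\ell-1}$. The variable at position $u$ of a layer has *name* $\lambda_{\beta,\ell}(u)\in\Omega$. Its *type* is the first coordinate of its name.

The equalities identify exactly the variables with the same name. After this identification, the constraints are

$$R\big(x_{(t_1,m)},\dots,x_{(t_r,m)}\big)\qquad(R\in\Delta,\ t\in R,\ m\in[M]).$$

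Giving each variable its type is a solution, so the state is live. In any solution and for each $m$, the map $a\mapsto x_{(a,m)}$ extends to an endomorphism of $\Delta$. Call an action *bad* if it assigns $c$ to a variable of type $a$ and $(a,c)$ is bad. Every bad action is therefore unsafe.

**Step 3: The scrambled distribution.** Call layers $0,\dots,N$ the *inner region* and layers $N+1,\dots,2N$ the *outer region*. Under the planted distribution, $\pi$ acts in one of these regions with probability at least $(1-\varepsilon)/2\ge1/3$. Call that region $Z$.

If $Z$ is inner, replace links $N+1,\dots,2N$ of every bridge by independent uniform elements of $\mathrm{Alt}(\Omega)$. If $Z$ is outer, replace links $1,\dots,N$ instead. Variables in $Z$ keep their types. The new state need not be live, but $\pi$ still returns an action. We claim that, conditioned on the state and on any action $(y,c)$ in $Z$, the action is bad with probability at least $\delta$.

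Suppose $Z$ is inner. Given $\lambda_0$, all links are independent and uniform. So the state and action are independent of $\lambda_0$. The name of $y$ is $\lambda_0(u)$ for a position $u$ determined by $y$ and the retained links. Its type is thus uniform in $B$, and (1) proves the claim.

Suppose $Z$ is outer. In the same way, the state and action are independent of the tuple orders and the maps $\kappa_\beta$. The type of $y$ is $\kappa_\beta(b)$, where $\beta=(R,p,i)$ and $b$ are determined by $y$ and the retained links. There are two cases.

- If $b=b_0$, the type is $t_i$ for a uniform $t\in R$. By (1), the action is bad with probability at least $1/|R|$.
- If $b\ne b_0$, choose $a\in B$ with $(a,c)$ bad. Position $i$ is not constant, so $\kappa_\beta(b_0)\ne a$ with probability at least $1/|R|$. Given this, $\kappa_\beta(b)=a$ with probability $1/(|B|-1)$.

This proves the claim.

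**Step 4: A distinguishing event.** Let $A_1$ be the event that $\pi$ acts in $Z$, and $A_2$ the event that it takes a bad action in $Z$. Under the planted distribution, $\Pr[A_1]\ge1/3$ and $\Pr[A_2]\le\delta/12$. Under the scrambled distribution, either $\Pr[A_1]\le1/6$ or, by the claim, $\Pr[A_2]\ge\delta/6$. So one of the two events has probabilities that differ by at least $\delta/12$. It can be evaluated from the action and the labels in $Z$.

**Step 5: Embedding the input.** Draw the labels as in Step 2, and draw independent uniform $h_\beta\in\mathrm{Alt}(\Omega)$. On input $x$, Lemma C.5 gives permutations $p_{\beta,1},\dots,p_{\beta,N}$. Their product is $h_\beta$ if $x\in K$ and the identity otherwise.

Let $d+1,\dots,d+N$ be the links replaced in Step 3. Keep the other links as in Step 2, and set

$$g_{\beta,d+\ell}=\lambda_{\beta,d+\ell}^{-1}\;p_{\beta,\ell}\;\lambda_{\beta,d+\ell-1}\qquad(\ell\in[N]).$$

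The labels of layers $d+1,\dots,d+N-1$ are uniform, and neither the other links nor the events use them. Conditioned on all other choices, these $N$ links are therefore uniform subject to having product

$$\lambda_{\beta,d+N}^{-1}\,(p_{\beta,N}\cdots p_{\beta,1})\,\lambda_{\beta,d}.$$

Hence the state and the labels in $Z$ have exactly the planted distribution when $x\notin K$, and exactly the scrambled distribution when $x\in K$.

Once all random choices are fixed, the event from Step 4 is computed from $x$ by an $\mathsf{AC}^0$ circuit with one $\pi$-gate. By Lemma C.2, $K$ reduces to $\pi$. ∎

### B.2 Proof of Proposition 4.3

Let $\Gamma$ contain the relation $x\wedge y\to z$ on $\{0,1\}$. Let it also contain all two-literal clauses on $\{1,2\}$, reading $1$ as false and $2$ as true.

Consider a live state. An unknown variable that occurs in both kinds of constraint must equal $1$, so assigning $1$ is safe. If there is no such variable, the Horn part and the clause part share no unknown variable and can be solved independently. If the Horn part has an unknown variable, use the greedy rule on it. Otherwise find a safe action with parallel 2-SAT queries.

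This optimal policy reduces to a language in $\mathsf{NL}$, and following it shows that $Q_1^*\in\mathsf{P}$. The Horn relation makes $Q_1^*$ $\mathsf{P}$-hard.

Finally, the states of Appendix A.4 can be written with the clause relations alone. Each unknown variable occurs in a constraint with its twin, so every safe value lies in $\{1,2\}$. The same revealing scheme proves $\mathsf{NL}$-hardness. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Standard complexity facts).**

1. *A Boolean relation preserved by $\mathrm{MAJ}$ is a conjunction of clauses with at most two literals. One preserved by $\mathrm{XOR}$ is the solution set of a linear system over $\mathbb F_2$* (Schaefer, 1978).
2. *$\mathsf{NL}$ is closed under complement* (Immerman, 1988; Szelepcsényi, 1988)*, and hence under all Boolean operations. It contains 2-SAT, and directed reachability is complete for it under $\mathsf{AC}^0$ many-one reductions.*
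3. *Solvability of linear systems over $\mathbb F_2$ is in $\oplus\mathsf{L}$* (Buntrock et al., 1992).

**Lemma C.2 (Amplification).** *Consider a distribution over circuits of a fixed polynomial size and constant depth, each with one $\pi$-gate. Suppose its acceptance probability is at least $\theta+\eta$ whenever $f(x)=1$ and at most $\theta-\eta$ whenever $f(x)=0$, for a constant $\eta>0$. Then $f$ reduces to $\pi$.*

*Proof.* By Hoeffding's inequality and a union bound, some sample of $O(n/\eta^2)$ circuits estimates the acceptance probability within $\eta/2$ on all $n$-bit inputs. Fractions of ones that differ by a constant can be distinguished in $\mathsf{AC}^0$ (Ajtai and Ben-Or, 1984). ∎

**Lemma C.3 (Valiant and Vazirani, 1986).** *There is a distribution over systems of at most $m+1$ affine equations over $\mathbb F_2$ such that, for every nonempty $S\subseteq\{0,1\}^m$, exactly one point of $S$ satisfies the system with probability $\Omega(1/m)$.*

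**Lemma C.4 (Immerman and Landau, 1995).** *For every $K\in\mathsf{L}$, an $\mathsf{AC}^0$ circuit maps $x$ to a list of permutations of a polynomial-size set, given as tables, whose product fixes the point $1$ exactly when $x\in K$.*

**Lemma C.5.** *Let $K\in\mathsf{L}$, and let $|\Omega|$ be at least a suitable polynomial in the input length $n$. There is $N=\mathrm{poly}(n,|\Omega|)$ with the following property. For each $h\in\mathrm{Alt}(\Omega)$, an $\mathsf{AC}^0$ circuit maps $x$ to $p_1,\dots,p_N\in\mathrm{Alt}(\Omega)$ such that $p_N\cdots p_1$ equals $h$ if $x\in K$ and the identity otherwise. The size and depth bounds do not depend on $h$.*

*Proof.* Let each permutation in Lemma C.4 act on two disjoint copies of its set, which makes it even. Let $P$ be the product. Take new points $e,e'$, and put

$$\alpha=P\,(1\ e)\,P^{-1}=(P(1)\ e),\qquad\gamma=(1\ e').$$

If $P(1)\ne1$, these transpositions commute and $\alpha\gamma\alpha\gamma$ is the identity. If $P(1)=1$, it is a fixed 3-cycle.

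Write this product as a list of the original factors, their inverses, and four transpositions. Multiply each of the four transpositions by the swap of two further new points. Every factor is now even, and the product is unchanged.

When $|\Omega|\ge5$, all 3-cycles are conjugate in $\mathrm{Alt}(\Omega)$, and $h$ is a product of at most $|\Omega|$ of them. Concatenate suitably conjugated copies of the list, and pad with identities to a common length $N$. ∎
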